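# Robust Regression under Mean-Shift Contamination with Unknown Noise: Outlier Bias and Additive Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Redescending methods such as the Welsch estimator are meant to remove the bias caused by large outliers. We study when this is possible if the noise law is unknown. The design is centered, isotropic and sub-Gaussian. The noise is i.i.d., and only a bound on one of its quantiles is known. An adversary who sees the covariates, but not the noise, shifts a fraction $\varepsilon$ of the responses, where $\varepsilon$ is below a small constant.

Beyond a logarithmic outlier size, the minimax bias turns out to be governed by whether *sums* of outliers can be close to zero. We prove four results.

(a) If no sum of outliers lies within $C\log(n/p)$ of zero, a polynomial-time estimator attains the outlier-free rate $\sqrt{p/n}$.

(b) If this is required only of sums of fewer than $k$ outliers, for fixed $k\ge2$, the minimax rate is $\sqrt{p/n}+\varepsilon^k$, up to a factor $\sqrt{\log(1/\varepsilon)}$.

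(c) Positive outliers need not be large. If they are at least $a\ge0$, with $\varepsilon$ fixed and $p\le n^{1-\gamma}$, the minimax rate is $\sqrt{p/n}+e^{-\Theta(\sqrt{a\log n})}/\log n$.

(d) Under finite variance, and with a slightly wider window in (a), the estimator is asymptotically equivalent to least squares on the clean observations.

## 1 Introduction

Convex robust losses bound the influence of an outlier but do not remove it. A fraction $\varepsilon$ of gross errors can therefore leave a bias of order $\varepsilon$ at any sample size. Hammouda, Ndaoud and Seghouane (2024) proposed to remove this bias, whenever that is statistically possible, by minimizing the Welsch loss $1-e^{-\tau^2x^2/2}$ from a least absolute deviations (LAD) starting point. At a fixed confidence level, their Theorem 3 states the rate $\sqrt{p/n}$ when all outliers exceed a multiple of $\sqrt{n(p+\log n)}$. They note that this condition is not optimal.

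For the Welsch loss some polynomial size is needed (Remark 1). Under heavy tails, a large noise value occasionally carries an outlier back into the bulk of the data, where it looks like a clean point. This may seem to be an obstacle for every method that does not know the noise law. We show that it can be overcome, and we identify the obstacle that remains.

The idea is best seen in the frequency domain. Let
$$r_j(\beta)=Y_j-X_j^\top\beta,\qquad \hat\varphi_\beta(t)=\frac1n\sum_{j=1}^n e^{itr_j(\beta)}.$$
The Welsch estimator maximizes a Gaussian average of $\operatorname{Re}\hat\varphi_\beta(t)$. Up to sampling error, $\hat\varphi_\beta$ is the characteristic function of the noise multiplied by a factor that does not involve the noise. If we average $\log|\hat\varphi_\beta(t)|$ instead, the unknown noise contributes only an additive constant. The price is that expanding the logarithm creates sums of two, three or more outliers. A smooth average over $t$ suppresses all such sums except those near zero. Our lower bounds show that cancellations of every order do cause a bias that no estimator can avoid.

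### 1.1 Related work

She and Owen (2011) advocated non-convex methods for mean-shift regression, and Loh (2017) analysed redescending M-estimators started from a convex one. Bounds for fully adversarial outliers, such as those of Pensia, Jog and Loh (2020) and Minsker, Ndaoud and Wang (2022), do not vanish at fixed $\varepsilon$. Consistency is possible when outliers are independent of the design (Suggala et al., 2019; d'Orsi, Novikov and Steurer, 2021). For arbitrary contaminating responses that depend on the covariates, Diakonikolas, Gao, Kane, Pensia and Xie (2026) give statistical query evidence that polynomial-time methods cannot go below order $\varepsilon$.

In location models, Fourier methods beat order $\varepsilon$ under mean-shift contamination when the noise is Gaussian or has a known law. See Cai and Jin (2010), Kotekal and Gao (2024), Kalavasis et al. (2026) and Diakonikolas, Iakovidis, Kane and Liu (2026). The last paper points out that band-limited noise prevents consistency, and we use such noise in our lower bounds. The closest predecessor of result (c) is Carpentier et al. (2021). They use Laplace transforms to obtain the rate $\varepsilon/\log^{3/2}(n\varepsilon^2)$ for a Gaussian location with positive shifts. All these procedures rely on the form of the noise law.

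At a single frequency, $-\log|\hat\varphi_\beta(t)|$ is the functional least squares criterion of Chambers and Heathcote (1981). Taking the logarithm of a spectrum to separate a signal from its echoes is the cepstrum idea of Bogert, Healy and Tukey (1963), after which we name our estimator. We also use the continuation formula of Carleman (1926) and Goluzin and Krylov (1933). One lower bound uses duality in the spirit of Polyanskiy and Wu (2019).

### 1.2 Contributions

- Section 2.1 defines the cepstral loss and shows that it is strongly convex on a ball containing the LAD estimator.
- Section 2.2 bounds the error by $\sqrt{p/n}$ plus a term that counts cancelling tuples of outliers. It also proves the nearly matching lower bounds $\varepsilon^k$.
- Section 2.3 treats positive outliers of any size, using analytic continuation. For fixed $\varepsilon$ and $p\le n^{1-\gamma}$, size of order $\log n$ is necessary and sufficient for the rate $\sqrt{p/n}$.
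- Section 2.4 proves equivalence with least squares on the clean data, under finite variance and negligible cancellation. A constant fraction of outliers may be present.

All proofs are in the Supplementary Material. The paper contains no numerical experiments, and we do not optimize constants.

### 1.3 Mean-shift contamination in linear regression

We observe $(X_j,Y_j)$, $j=1,\dots,n$, with
$$Y_j=X_j^\top\beta^*+\theta_j+\xi_j,\qquad \beta^*\in\mathbf R^p. \tag{1}$$
The nonzero $\theta_j$ are the outliers. The adversary may choose their positions and values knowing all covariates, $\beta^*$ and the noise law. It does not see the realized noise. Without such a restriction, no condition on size or sign removes the bias.

**Proposition 1.** *Let the design be i.i.d. and isotropic and the noise standard Gaussian. Allow $\theta$ to depend on $\xi$ and to have at most $\varepsilon n$ nonzero entries, all larger than a given $a>0$. Then every estimator has error at least $\varepsilon/10$ with probability more than $1/4$, for some $\beta^*$ and some adversary.*

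In particular, Theorem 3 of Hammouda et al. (2024) cannot hold against an adversary who sees the noise when $\varepsilon\gg\sqrt{p/n}$.

### 1.4 Notations

The letters $C,c$ denote positive constants, absolute unless a dependence is indicated. We write $\|\cdot\|$ for the Euclidean norm, the operator norm, or the total variation norm of a measure. Let $O$ be the support of $\theta$, let $n_0=n-|O|$, and let $\bar X_0$ be the mean of the $X_j$ with $j\notin O$. For $\delta\in(0,1/2]$ and $x\in[0,1]$, set
$$\rho=\sqrt{\frac{p+\log(1/\delta)}{n}},\qquad h(x)=x\sqrt{\log(e/x)},\qquad h(0)=0.$$
The function $h$ is increasing and subadditive.

## 2 On the theoretical properties of the cepstral estimator

Throughout, $c_0$ is a small absolute constant and $\rho\le c_0$.

**Assumption 1.** We have $|O|\le\varepsilon n$ with $\varepsilon\le c_0$, and $(X_1,\dots,X_n,\theta)$ is independent of $\xi$.

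**Assumption 2.** The $X_j$ are i.i.d., centered and isotropic, and $\mathbf Ee^{u^\top X_1}\le e^{\|u\|^2/2}$ for all $u$.

**Assumption 3.** The $\xi_j$ are i.i.d. and $\mathbf P(|\xi_1|>1)\le c_0$.

Assumption 3 only fixes the unit of measurement. Every noise law satisfies it once the responses are divided by an upper bound on a fixed quantile of $|\xi_1|$. For centered noise with unit variance, dividing by $c_0^{-1/2}$ suffices. No moment, density or symmetry is assumed.

**Remark 1.** Take $p=1$ and let $X$ be a random sign. For $a\ge1$, let $\xi=Z+aS$, where $Z$ is standard Gaussian and, independently, $S=\pm1$ with probability $a^{-\ell}/2$ each and $S=0$ otherwise. The $\ell$-th moment of $\xi$ is bounded uniformly in $a$. When $X=1$, add the outlier $a+1$ with probability $\varepsilon$.

After averaging over $Z$, the Welsch score is proportional to $\omega(x)=xe^{-bx^2/2}$ with $b=\tau^2/(1+\tau^2)$. The population estimating function is then 1-Lipschitz, and at $\beta^*$ it equals
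$$\tfrac\varepsilon2\,\mathbf E\,\omega(a+1+aS)\ \ge\ \tfrac\varepsilon4a^{-\ell}e^{-1/2}.$$
So for every $\tau$, every stationary point of the population Welsch loss has bias at least $\varepsilon a^{-\ell}/7$, although all outliers are positive.

### 2.1 On the loss landscape

Let $0<\tau\le\tau_0$, where $\tau_0$ is a small absolute constant. Put
$$J=\lceil\log(n/p)\rceil,\qquad a_\tau=11J/\tau.$$
Let $\nu$ be the law of a sum of $J$ independent uniform variables on $[\tau/(2J),\tau/J]$. It is supported on $[\tau/2,\tau]$. The *cepstral loss* is
$$F(\beta)=-\int\log|\hat\varphi_\beta(t)|\,\frac{\nu(dt)}t.$$
Its gradient is
$$\nabla F(\beta)=-\int\operatorname{Im}m_\beta(t)\,\nu(dt),\qquad m_\beta(t)=\frac{\sum_jX_je^{itr_j(\beta)}}{\sum_je^{itr_j(\beta)}}. \tag{2}$$

**Theorem 1.** *Under Assumptions 1–3, there is an absolute constant $c_1$ such that the following holds with probability at least $1-\delta/2$. The ball $\mathcal B=\{\beta:\|\beta-\beta^*\|\le c_1/\tau\}$ contains every LAD estimator. For all $\beta\in\mathcal B$ and $|t|\le\tau$,*
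$$|\hat\varphi_\beta(t)|\ge\tfrac12,\qquad\|m_\beta(t)\|\le C,\qquad\tfrac\tau2\,\mathrm I_p\preceq\nabla^2F(\beta)\preceq\tau\,\mathrm I_p.$$

We can therefore keep the two-stage scheme used for the Welsch loss.

> **Algorithm 1 (cepstral estimator).** Start from a LAD estimator and iterate $\beta\leftarrow\beta-\tau^{-1}\nabla F(\beta)$. Denote the limit by $\hat\beta$.

### 2.2 Non-asymptotic optimality

Let $T_k(a)$ be the number of tuples $(j_1,\dots,j_k)\in O^k$, with repetitions allowed, such that $|\theta_{j_1}+\dots+\theta_{j_k}|<a$. Define the *cancellation index*
$$\kappa(a)=\sum_{k\ge1}\frac{T_k(a)}{n_0^k}.$$
The first term counts small outliers, the second counts nearly opposite pairs, and so on. We always have $\kappa(a)\le2\varepsilon$.

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 converges geometrically with ratio $1/2$, and*
$$\|\hat\beta-\beta^*\|\le\frac C\tau\left(\sqrt{\frac{p+\log(1/\delta)}n}+h\big(\kappa(a_\tau)\big)\right).$$

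With $\tau=\tau_0$, the estimator uses no information about $\varepsilon$, $\delta$ or the outliers. If all outliers have the same sign and size at least $C\log(n/p)$, then $\kappa(a_{\tau_0})=0$ and the contamination term disappears. This does not require the outliers to stand out individually. Under Cauchy noise, order $n/\log(n/p)$ clean residuals are just as large.

We now turn to lower bounds. For a set $\mathcal T$ of outlier vectors, let $\mathcal R(\mathcal T)$ be the infimum of all $r$ for which some estimator has error at most $r$ with probability at least $3/4$. The guarantee must hold for all $\beta^*$, designs, noise laws and adversaries that satisfy Assumptions 1–3 with $\theta\in\mathcal T$. For $k\ge2$, define
$$\mathcal T_k(a)=\{\theta:T_1(a)=\dots=T_{k-1}(a)=0\}.$$

**Theorem 3.** *Let $k\ge2$, $n\ge Cp$, $\varepsilon\le c_0$ and $a\ge a_{\tau_0}$. Then*
$$c_k\Big(\sqrt{\tfrac pn}+\varepsilon^k\Big)\le\mathcal R(\mathcal T_k(a))\le C_k\Big(\sqrt{\tfrac pn}+\varepsilon^k\sqrt{\log(e/\varepsilon)}\Big).$$
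*Algorithm 1 with $\tau=\tau_0$ attains the upper bound for all $k$ at once.*

*Suppose also that $\varepsilon\le n^{-\gamma}$ and $a\le\varepsilon^{-1/\ell}$, for some $\gamma\in(0,1)$ and $2\le\ell<\infty$. Then the lower bound remains valid for noise with $\mathbf E|\xi_1|^\ell\le C_{k,\ell,\gamma}$, with a constant depending on $k,\ell,\gamma$.*

Thus, up to a logarithmic factor, the rate $\sqrt{p/n}$ survives exactly up to $n(p/n)^{1/(2k)}$ outliers. The first lower bound holds however large $a$ is.

### 2.3 Outliers of one sign

Now suppose that every nonzero $\theta_j$ is at least $a\ge0$, and call this class $\mathcal T_+(a)$. The case $a=0$ imposes no condition on size.

We would like to evaluate (2) at an imaginary frequency $t=i\lambda$, since the weight $e^{-\lambda r_j}$ damps every outlier by $e^{-\lambda a}$. Direct evaluation fails, because the noise may have no exponential moment. However, at small real frequencies the noise cancels from the ratio (2), up to sampling error. The noiseless ratio is analytic in a half-disc, so we can reach $i\lambda$ by analytic continuation.

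Fix $\tau=\tau_0$ and a parameter $L$. For $\lambda\ge\tau$, set
$$\zeta(z)=\frac z{1+z^2/(4\lambda^2)},\qquad x_0=\zeta(\tau),\qquad y_0=\frac{4\lambda}3,\qquad\alpha=\frac2\pi\arctan\frac{x_0}{y_0}.$$
Define a complex measure on $(-\tau,\tau)$ by
$$w_\lambda(dt)=e^{L(1-\alpha)}\left(\frac{x_0+\zeta(t)}{x_0-\zeta(t)}\right)^{iL/\pi}\frac{y_0\,\zeta'(t)\,dt}{\pi\,(y_0^2+\zeta(t)^2)}. \tag{3}$$

> **Algorithm 2.** Let $\lambda^*=\tau\min(L/C_1,\sqrt{L/a})$, where $C_1$ is a large absolute constant. Start from a LAD estimator. For $l=0,\dots,\lceil3\log n\rceil$, set $\lambda=\min(2^l\tau,\lambda^*)$ and update
> $$\beta\leftarrow\beta+\lambda^{-1}\operatorname{Re}\int m_\beta\,d(w_\lambda-w_{2\lambda}).$$
> Denote the output by $\hat\beta_+$.

**Theorem 4.** *Let Assumptions 1–3 hold with $\theta\in\mathcal T_+(a)$. Suppose that $L\ge\max(C_1,a)$ and $e^{2L}h(\rho)\le c_0$. Then, with probability at least $1-\delta$,*
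$$\|\hat\beta_+-\beta^*\|\le C\left(\frac{h(\varepsilon)}L\,e^{-c\sqrt{aL}}+e^{2L}h(\rho)\right).$$

**Theorem 5.** *Fix $\gamma>0$. Let $n^\gamma\sqrt{p/n}\le\varepsilon\le c_0$, with $n$ large enough in terms of $\gamma$. For every $a\ge0$,*
$$c\left(\sqrt{\frac pn}+\frac{\varepsilon\,e^{-C\sqrt{a\log n}}}{\log n}\right)\le\mathcal R(\mathcal T_+(a))\le C_\gamma\left(\sqrt{\frac pn}+\frac{h(\varepsilon)\,e^{-c_\gamma\sqrt{a\log n}}}{\log n}\right).$$
*The lower bound holds even if the noise law is symmetric, has all moments finite, and is revealed to the statistician.*

For fixed $\varepsilon$ and $p\le n^{1-\gamma}$, Theorems 3 and 5 give a dichotomy over the noise laws of Assumption 3. If outliers may have both signs, no lower bound on their size allows uniformly consistent estimation. If they are positive, it is always possible. The rate is then of exact order $1/\log n$ at $a=0$, and it reaches $\sqrt{p/n}$ when $a$ is of order $\log n$.

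**Remark 2.** Both algorithms can be run in randomized polynomial time, counting arithmetic operations and evaluations of elementary functions. LAD is a linear program, and $O(\log n)$ iterations suffice. Each integral can be replaced by importance sampling with $n^2$ fresh frequencies. Since $\|m_\beta\|\le C$, the bounded differences inequality limits all the resulting errors to $C\rho\sqrt{\log n/n}$ times the norm of the measure, with probability $1-\delta$. This is negligible in every bound of this paper.

### 2.4 Asymptotic efficiency

Let $\hat\beta_{\rm or}$ be the least squares slope, fitted with an intercept, on the clean observations only. Let $\hat\Sigma_0$ be the empirical covariance matrix of the clean covariates.

**Theorem 6.** *Let Assumptions 1–3 hold for a fixed noise law with variance $\sigma^2<\infty$, and let $n/p\to\infty$. Run Algorithm 1 with $\tau=\tau_n\to0$, where $\tau_n\ge(p/n)^{1/4}$. If $h(\kappa(a_{\tau_n}))=o_{\mathbf P}(\tau_n\sqrt{p/n})$, then*
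$$\|\hat\beta-\hat\beta_{\rm or}\|=o_{\mathbf P}\big(\sqrt{p/n}\big).$$
*For fixed $p$, it follows that $\sqrt{n_0}\,\hat\Sigma_0^{1/2}(\hat\beta-\beta^*)\xrightarrow{d}\mathcal N(0,\sigma^2\mathrm I_p)$.*

For example, take $\tau_n=1/\log\log(n/p)$. The theorem then covers any fraction $\varepsilon\le c_0$ of outliers of one sign and of size at least $12\log(n/p)\log\log(n/p)$.

---

# Supplementary Material

## A Technical results

Write $\Delta=\beta^*-\beta$, so that $r_j(\beta)=\xi_j+\theta_j+X_j^\top\Delta$. Write also $\tilde X_j=X_j-\bar X_0$.

The constants are fixed in the following order: $C_0\ge6$ from Lemma 2, then $c_1\le1/4$ and $C_1\ge2$, then $\tau_0=c_1/C_0$, and finally $c_0$. The generic constants $C$ that govern each choice do not depend on that choice or on later ones.

For weights $e\in\mathbf C^n$, define
$$D(e)=\frac1n\sum_je_j,\qquad N(e)=\frac1n\sum_je_jX_j,\qquad m(e)=\frac{N(e)}{D(e)},$$
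$$\Sigma(e)=\frac{\sum_je_j\,(X_j-m(e))X_j^\top}{nD(e)}.$$
Since $N(e)=m(e)D(e)$, we have
$$m(e')-m(e)=\frac{N(e'-e)-m(e)D(e'-e)}{D(e')}. \tag{A.1}$$

**Lemma 1.** *With probability at least $1-\delta/4$, we have $\|\frac1n\sum_jX_j\|\le C\rho$ and $\|\frac1n\sum_jX_jX_j^\top-\mathrm I_p\|\le C\rho$. On the same event, for every unit vector $u$ and every $q\in[0,1]^n$ with $\frac1n\sum_jq_j\le s\le1$,*
$$\frac1n\sum_jq_j(X_j^\top u)^2\le C\big(s\log(e/s)+\rho^2\big),\qquad\frac1n\sum_jq_j|X_j^\top u|\le C\big(h(s)+\rho\sqrt s\big).$$

*Proof.* The bound on the mean is the standard bound for the norm of a sub-Gaussian vector. We use Theorem 4.6.1 of Vershynin (2018). It states that the singular values of the matrix formed by $l$ given rows lie within $C(\sqrt p+x)$ of $\sqrt l$, with probability at least $1-2e^{-x^2}$. Taking $l=n$ gives the covariance bound.

Next take $x^2=2l\log(en/l)+\log(C/\delta)$ and a union bound over all sets of rows. Every set $S$ of size $l$ then satisfies
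$$\sum_{j\in S}(X_j^\top u)^2\le C\big(l\log(en/l)+n\rho^2\big).$$
If $sn\ge1$, the weighted sum is at most the sum of the $\lceil sn\rceil$ largest terms. If $sn<1$, it is at most $sn$ times the largest term. Both cases give the first inequality. The second follows by Cauchy–Schwarz. ∎

Let $\mathcal E$ be the event that the conclusions of Lemma 1 hold and that $|\xi_j|>1$ for at most $2c_0n$ indices. Since $\rho\le c_0$, Hoeffding's inequality gives $\mathbf P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$ we have $\|\bar X_0\|\le C(h(\varepsilon)+\rho)$.

**Lemma 2.** *On $\mathcal E$, every LAD estimator is within an absolute constant $C_0$ of $\beta^*$.*

*Proof.* Let $u$ be a unit vector and $s$ a small absolute constant. At most $sn$ of the numbers $|X_j^\top u|$ exceed $\sqrt{2/s}$. By Lemma 1, the squares of the remaining ones sum to at least $n/2$. Hence $\frac1n\sum_j|X_j^\top u|\ge\sqrt{s/8}$.

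The set $S=O\cup\{j:|\xi_j|>1\}$ has at most $3c_0n$ elements. Comparing the LAD objective at a minimizer and at $\beta^*$ gives
$$0\ge\frac1n\sum_j|X_j^\top\Delta|-\frac2n\sum_{j\in S}|X_j^\top\Delta|-2\ge\big(\sqrt{s/8}-Ch(3c_0)\big)\|\Delta\|-2.$$
The claim follows for small $c_0$. ∎

Let $\varphi$ be the characteristic function of the noise. For $|t|\le\tau_0$ we have $|\varphi(t)-1|\le\tau_0+2c_0\le1/2$. The variables
$$\eta_j(t)=e^{it\xi_j}/\varphi(t)-1$$
are therefore independent, centered and bounded by 3. Set
$$Z(t,u)=\Big\|\frac1n\sum_j(1,X_j)\,e^{i(t\theta_j+X_j^\top u)}\eta_j(t)\Big\|,\qquad Z^*(t)=\sup_{\|u\|\le1}Z(t,u).$$

**Lemma 3.** *Let $\mu$ be a fixed finite positive measure on $[-\tau_0,\tau_0]$. Condition on $\theta$ and on a design satisfying Lemma 1. Then, with probability at least $1-\delta/2$,*
$$\int Z(t,0)\,\mu(dt)\le C\rho\|\mu\|,\qquad\int Z^*(t)\,\mu(dt)\le Ch(\rho)\|\mu\|.$$

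*Proof.* Fix $t$ and $u$. Hoeffding's inequality and a $1/2$-net of the sphere in $\mathbf R^{p+1}$ give
$$\mathbf P\big(Z(t,u)>C\sqrt{(p+x)/n}\big)\le e^{-x}.$$
The map $u\mapsto Z(t,u)$ is $C$-Lipschitz. Using a $\rho$-net of the unit ball, we get
$$\mathbf P\big(Z^*(t)>Ch(\rho)+C\sqrt{x/n}\big)\le e^{-x}.$$
For $q=n\rho^2$, the $L^q$ norms of $Z(t,0)$ and $Z^*(t)$ are thus at most $C\rho$ and $Ch(\rho)$. Minkowski's integral inequality and Markov's inequality finish the proof. ∎

**Lemma 4.** *Let $\lambda\ge\tau$ and $H_\lambda=\{z:|z|\le2\lambda,\ \operatorname{Im}z\ge0\}$. Then $\|w_\lambda\|\le e^L$. Every vector-valued $G$ that is holomorphic near $H_\lambda$ satisfies*
$$\Big\|G(i\lambda)-\int G\,dw_\lambda\Big\|\le e^{-L\tau/(3\lambda)}\sup_{H_\lambda}\|G\|.$$

*Proof.* The map $\zeta$ sends the interior of $H_\lambda$ conformally onto the upper half-plane. It sends $i\lambda$ to $iy_0$ and $[-\tau,\tau]$ to $[-x_0,x_0]$. On the half-plane, consider the bounded holomorphic function
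$$\Phi(v)=\exp\Big(-L\alpha-\frac{iL}\pi\log\frac{v-x_0}{v+x_0}\Big),$$
where the argument is taken in $(0,\pi)$. We have $\Phi(iy_0)=1$. Its boundary modulus is $e^{L(1-\alpha)}$ on $(-x_0,x_0)$ and $e^{-L\alpha}$ outside $[-x_0,x_0]$.

Apply the Poisson formula at $iy_0$ to $\Phi\cdot(G\circ\zeta^{-1})$. The integral over $(-x_0,x_0)$ equals $\int G\,dw_\lambda$, which also shows $\|w_\lambda\|\le e^L$. The rest has norm at most $e^{-L\alpha}\sup\|G\|$. Finally, $x_0\ge4\tau/5$, so $\alpha\ge\frac2\pi\arctan(0.6\,\tau/\lambda)\ge\tau/(3\lambda)$. ∎

The lower bounds use a design with independent random signs, which satisfies Assumption 2. Gaussian noise of small constant variance with $\theta=0$ gives the classical bound $\mathcal R\ge c\sqrt{p/n}$ for each of our classes.

For the bias terms, we fix a symmetric Schwartz density $f_*$ with mass at most $c_0/2$ outside $[-1,1]$ and with Fourier transform supported in some $[-K,K]$. To obtain one, square the Fourier transform of an even smooth compactly supported function, then normalize and rescale. We write $\delta_x$ for the point mass at $x$.

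**Lemma 5.** *Let $d>0$, $\beta_0=0$ and $\beta_1=(d,0,\dots,0)$, and suppose $0\in\mathcal T$. In experiment $b\in\{0,1\}$, the noise law $f_b$ satisfies Assumption 3. Given the design, the values $X_j^\top\beta_b+\theta_j$ are drawn independently from a law $\mu_{b,s}$, where $s=dX_{j1}=\pm d$. Suppose that:*

1. *in each experiment, $\theta\in\mathcal T$ and $|O|\le\varepsilon n$ with probability at least $0.9$;*
2. *$\mathrm{TV}(f_0*\mu_{0,s},f_1*\mu_{1,s})\le1/(5n)$ for $s=\pm d$.*

*Then $\mathcal R(\mathcal T)\ge d/2$.*

*Proof.* Replace $\theta$ by $0$ whenever it violates the constraints. This gives two admissible experiments at total variation distance at most $0.1+0.2+0.1<1/2$. An estimator with error below $d/2$ with probability $3/4$ in both would force this distance to be at least $1/2$. ∎

## B Proof of Proposition 1

Take $\beta_0=0$ and $\beta_1=(\varepsilon/5,0,\dots,0)$. Given the design, couple the clean responses of the two models maximally, index by index. They disagree at each index with probability at most $\varepsilon/10$. By Markov's inequality, there are at most $\varepsilon n$ disagreements with probability at least $0.9$.

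On that event, replace both responses at each disagreement by their maximum plus $a+1$. Otherwise change nothing. In either model, a randomized adversary who sees the noise can simulate the coupling and carry this out. The two data sets coincide with probability at least $0.9$. In one of the models, the error is therefore at least $\varepsilon/10$ with probability at least $0.45$. ∎

## C Proof of Theorem 1

Work on $\mathcal E$. By Lemma 2, every LAD estimator lies in $\mathcal B$, because $C_0\le c_1/\tau$.

Let $e,e'$ have entries of modulus one, with $|D(e)|,|D(e')|\ge1/2$. Then $\|m(e)\|,\|m(e')\|\le C$. If moreover $\frac1n\sum_j|e_j-e_j'|\le s\le1$, Lemma 1 with $q_j=|e_j-e'_j|/2$ gives
$$\|\Sigma(e)-\Sigma(e')\|\le C\big(s\log(e/s)+\rho\big). \tag{C.1}$$

For $\beta\in\mathcal B$ and $|t|\le\tau$, put $e_j=e^{itr_j(\beta)}$. Treating separately the at most $3c_0n$ indices with $j\in O$ or $|\xi_j|>1$, we find
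$$\frac1n\sum_j|e_j-1|\le6c_0+\tau+2c_1.$$
Hence $|\hat\varphi_\beta(t)|\ge1/2$ and $\|m_\beta(t)\|\le C$. For $e'=(1,\dots,1)$ we have $\|\Sigma(e')-\mathrm I_p\|\le C\rho$. So (C.1) gives $\|\Sigma(e)-\mathrm I_p\|\le1/3$ when $c_1$ and $c_0$ are small.

Differentiating (2) yields
$$\nabla^2F(\beta)=\int t\operatorname{Re}\Sigma\big((e^{itr_j(\beta)})_j\big)\,\nu(dt). \tag{C.2}$$
Since $\int t\,\nu(dt)=3\tau/4$, its eigenvalues lie in $[\tau/2,\tau]$. ∎

## D Proof of Theorem 2

We bound $\nabla F(\beta^*)$ on $\mathcal E$. Put
$$e_j=e^{it\theta_j},\qquad e'_j=e_j(1+\eta_j(t)),\qquad G_0(t)=m(e).$$

**Noise term.** The factor $\varphi(t)$ cancels in the ratio (2), so $m_{\beta^*}(t)=m(e')$. Also $|D(e')|\ge|\hat\varphi_{\beta^*}(t)|\ge1/2$. By (A.1), $\|m_{\beta^*}(t)-G_0(t)\|\le CZ(t,0)$. By Lemma 3, its integral against $\nu$ is at most $C\rho$, outside an event of probability $\delta/2$.

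**Outlier term.** Let $g(t)=n_0^{-1}\sum_{j\in O}e^{it\theta_j}$, so that $|g|\le|O|/n_0\le1/2$. Then
$$G_0(t)=\bar X_0+\frac1{n_0}\sum_{j\in O}\tilde X_j\,\frac{e^{it\theta_j}}{1+g(t)}. \tag{D.1}$$
The vector $\bar X_0$ is real, so it does not contribute to (2). By the definition of $\nu$,
$$\Big|\int e^{itx}\,\nu(dt)\Big|\le\Big(\frac{4J}{\tau|x|}\Big)^J\le e^{-J}\le\frac pn\qquad\text{for }|x|\ge a_\tau. \tag{D.2}$$

For $j\in O$, let $q_j=\big|\int e^{it\theta_j}(1+g)^{-1}d\nu\big|\le2$. Expand $(1+g)^{-1}$ as a geometric series and apply (D.2) to each tuple that does not cancel. This gives
$$\frac1{n_0}\sum_{j\in O}q_j\le\sum_{k\ge1}\frac1{n_0^k}\sum_{(j_1,\dots,j_k)\in O^k}\Big|\int e^{it(\theta_{j_1}+\dots+\theta_{j_k})}\,\nu(dt)\Big|\le s,$$
where $s=\kappa(a_\tau)+p/n$. Lemma 1 with the weights $q_j/2$ now yields
$$\Big\|\int\operatorname{Im}G_0\,d\nu\Big\|\le C\big(h(s)+\rho\sqrt s\big). \tag{D.3}$$

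**Final bound.** Since $h(p/n)\le C\rho$, we obtain
$$\|\nabla F(\beta^*)\|\le C\big(\rho+h(\kappa(a_\tau))\big).$$
This is at most $c_1/2$ for small $c_0$. By Theorem 1, the map $\beta\mapsto\beta-\tau^{-1}\nabla F(\beta)$ is a $1/2$-contraction on $\mathcal B$. It moves $\beta^*$ by at most $c_1/(2\tau)$, so it maps $\mathcal B$ into itself. The iterates converge to its fixed point, which satisfies $\|\hat\beta-\beta^*\|\le2\|\nabla F(\beta^*)\|/\tau$. ∎

## E Proof of Theorem 3

On $\mathcal T_k(a)$ we have
$$\kappa(a_{\tau_0})\le\sum_{l\ge k}\Big(\frac\varepsilon{1-\varepsilon}\Big)^l\le C_k\varepsilon^k,$$
so Theorem 2 gives the upper bound. For the lower bound we construct two experiments for Lemma 5. Constants below may depend on $k$ and on an integer $r\ge1$. For the first statement, take $r=1$.

**A perturbation that imitates a shift.** Let $\pi_r$ be the density proportional to $(1+x^2)^{-r}$. It satisfies $\pi_r*\pi_r\le C\pi_r$. Its Fourier transform is positive, of class $C^{2r-2}$, and smooth on each closed half-line. Put $v=\eta\pi_r$, where $\eta=c\varepsilon$.

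Let $\chi$ be even, smooth, compactly supported and equal to 1 on $[-K,K]$. For $|s|\le1$, define a real function $u_s$ by
$$\int e^{itx}u_s(x)\,dx=(e^{its}-1)\,\chi(t)\,(-\hat v(t))^{1-k}.$$
The right side and its distributional derivative of order $2r$ are finite measures of norm at most $C|s|\eta^{1-k}$. Hence $|u_s|\le C|s|\eta^{-k}v$.

From now on, products denote convolutions and $1=\delta_0$. By construction,
$$f_*\,u_s\,(-v)^{k-1}=f_*\,(\delta_s-1). \tag{E.1}$$

**The two experiments.** Consider the following Laurent polynomials in $z$, whose coefficients are measures:
$$A_0=1+v(z^{-1}+z^{k-1}),\qquad A_1=1+v\sum_{l=1}^{k-1}z^l,$$
$$M=1+v\sum_{l=k}^{2k-2}z^l,\qquad U_s=u_s\sum_{l=0}^{k-1}(-v)^{k-1-l}z^l.$$
The sum in $U_s$ telescopes:
$$(1+vz^{-1})U_s=u_s\big(z^{k-1}-(-v)^kz^{-1}\big).$$
It follows that $A_0U_s$ involves only the powers $-1$ and $k-1,\dots,2k-2$. The product $A_0M$ has nonnegative coefficients, and those at these powers are at least $v$.

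Similarly, apart from its constant coefficient, $A_1U_s$ involves only the powers $1,\dots,2k-2$. The product $A_1M$ has nonnegative coefficients, and those at these powers are at least $v$.

Every coefficient of $A_0U_s$ and $A_1U_s$ is bounded in absolute value by $C|s|\eta^{-k}v$. Take $|s|=d=c'\eta^k$ with $c'$ small. Then:

- $P_0=A_0(M+U_s)$ has constant coefficient $\delta_0$. Its other coefficients are nonnegative and occur only at the power $-1$ and at powers at least $k-1$.
- $A_1(M+U_s)$ has constant coefficient $1+u_s(-v)^{k-1}$. Its other coefficients are nonnegative and occur only at positive powers. Let $P_1$ be obtained from it by replacing the constant coefficient with $\delta_s$.

All nonconstant coefficients of $P_0$ and $P_1$ are at most $Cv$.

Now substitute $z=\delta_B$ for a large $B$. Define probability measures by
$$\mu_{0,s}\propto P_0,\qquad f_0\propto f_*A_1,\qquad\mu_{1,s}\propto P_1,\qquad f_1\propto f_*A_0.$$
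By (E.1), both $f_0\mu_{0,s}$ and $f_1\mu_{1,s}$ are proportional to $f_*A_0A_1(M+U_s)$. They are therefore equal.

**Admissibility.** Each $f_b$ has mass at most $c_0/2+k\eta\le c_0$ outside $[-1,1]$. An observation is an outlier with probability at most $C\eta\le\varepsilon/20$. Hence $|O|\le\varepsilon n$ with probability at least $0.95$.

Each outlier equals $lB$ plus an offset, where $l$ is the corresponding power of $z$. Take $B=\max(2a,Cn^{1/(2r-1)})$ with $C$ large. The tail of $\pi_r$ shows that all offsets have absolute value at most $B/(2k)$ with probability at least $0.95$.

A nonempty sum of positive integers is nonzero. So is a nonempty sum of fewer than $k$ integers from $\{-1\}\cup[k-1,\infty)$: either all terms equal $-1$, or the sum is at least $(k-1)-(k-2)$. In both experiments, every sum of fewer than $k$ outliers thus has absolute value at least $B/2\ge a$. Lemma 5 gives $\mathcal R(\mathcal T_k(a))\ge c_k\varepsilon^k$.

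**Bounded moments.** Choose $r$ with $2r-1>\ell/\gamma$. The additional hypotheses then give $B\le C\varepsilon^{-1/\ell}$. Both noise laws satisfy $\mathbf E|\xi_1|^\ell\le C(1+\eta B^\ell)\le C$. ∎

## F Proof of Theorem 4

The algorithm uses at most $e^L$ distinct measures $w_\lambda$. Apply Lemma 3 with $\mu$ equal to the sum of their absolute values, so that $\|\mu\|\le e^{2L}$. Work on the resulting event intersected with $\mathcal E$.

We analyse one step, assuming that $r:=\lambda\|\Delta\|\le c_1$. Since $\lambda\ge\tau$, this implies $\beta\in\mathcal B$.

**Removing extreme covariates.** Write $\Delta=\|\Delta\|u$ with $\|u\|=1$. Let $x_j=X_j^\top u$, except that the $\lceil n\rho^2\rceil$ values of largest modulus are replaced by zero. By Lemma 1, for $l\ge n\rho^2$ the $l$-th largest of the $(X_j^\top u)^2$ is at most $C\log(en/l)$. Consequently
$$\frac1n\sum_j(1+x_j^4)\,e^{2|x_j|}\le C. \tag{F.1}$$

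For complex $z$, let $D(z)$, $N(z)$ and $G(z)=N(z)/D(z)$ correspond to the weights $e^{iz(\theta_j+\|\Delta\|x_j)}$. Let $D_0(z)$, $N_0(z)$ and $G_0(z)$ correspond to the weights $e^{iz\theta_j}$.

**Estimates in the half-disc.** Let $z\in H_{2\lambda}$. Since $\theta_j\ge0$, we have $|e^{iz\theta_j}|\le1$. Therefore
$$|D_0(z)-1|\le2\varepsilon,\qquad\|N_0(z)\|\le C(h(\varepsilon)+\rho).$$
Also $|z|\,\|\Delta\|\le4r\le1$. We use the inequality $|e^y-1-y|\le|y|^2e^{|y|}$, together with (F.1) and Cauchy–Schwarz. This gives $|D(z)-D_0(z)|\le Cr$ and
$$N(z)-N_0(z)=iz\|\Delta\|\,\frac1n\sum_jX_jx_je^{iz\theta_j}+O(r^2).$$
The last average differs from $\frac1n\sum_jX_jX_j^\top u$ only through the outliers and the removed indices. By Lemma 1, it equals $u+O(\varepsilon\log(e/\varepsilon)+\rho)$.

Set $b=r+\varepsilon\log(e/\varepsilon)+\rho$. For small $c_1$ and $c_0$ we have $|D(z)|\ge1/2$, so $G$ is holomorphic near $H_{2\lambda}$. On $H_{2\lambda}$,
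$$G(z)=G_0(z)+iz\Delta+O(br),\qquad\|G(z)\|\le C\big(r+h(\varepsilon)+\rho\big). \tag{F.2}$$

Formula (D.1) remains valid at $z=i\lambda$ and $z=2i\lambda$. There, every outlier has weight at most $e^{-\lambda a}$. So at both points $G_0$ is within $C(e^{-\lambda a}h(\varepsilon)+\rho)$ of $\bar X_0$. By (F.2),
$$G(i\lambda)-G(2i\lambda)=\lambda\Delta+O\big(br+e^{-\lambda a}h(\varepsilon)+\rho\big). \tag{F.3}$$

**Comparison with the data.** For real $|t|\le\tau$, the ratio $m_\beta(t)$ corresponds to the weights
$$e^{it(\theta_j+X_j^\top\Delta)}(1+\eta_j(t)).$$
Their mean has modulus at least $1/2$ by Theorem 1. Dropping the $\eta_j$ changes the numerator and denominator by at most $Z^*(t)$. Removing the extreme covariates changes them by at most $C\rho$, by Cauchy–Schwarz. Hence (A.1) gives
$$\|m_\beta(t)-G(t)\|\le C(Z^*(t)+\rho). \tag{F.4}$$

**Final bound.** Let $\Delta^+$ be the error after the step. Combining Lemma 4 at $\lambda$ and $2\lambda$ with (F.2)–(F.4) yields
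$$\lambda\|\Delta^+\|\le C\big(b+e^{-L\tau/(6\lambda)}\big)\,r+E_\lambda,$$
where
$$E_\lambda=C\big(e^{-L\tau/(6\lambda)}+e^{-\lambda a}\big)h(\varepsilon)+Ce^{2L}h(\rho).$$
We have $L\tau/\lambda\ge C_1$. So the coefficient of $r$ is at most $1/4$ when $C_1$ is large and $c_1,c_0$ are small. Decreasing $c_0$ further ensures $E_\lambda\le c_1/4$.

It follows that $2\lambda\|\Delta^+\|\le c_1$, so the assumption $r\le c_1$ carries over to the next step. It holds at the start by Lemma 2.

At least $\log n$ steps are taken with $\lambda=\lambda^*$. Therefore
$$\|\hat\beta_+-\beta^*\|\le C/n+2E_{\lambda^*}/\lambda^*.$$
If $\sqrt{aL}\le C_1$, then $\lambda^*=\tau L/C_1$ and the claim follows. Otherwise $\lambda^*=\tau\sqrt{L/a}$, and the coefficient of $h(\varepsilon)$ is at most
$$\frac{C\sqrt{aL}}L\,e^{-\tau\sqrt{aL}}\le\frac CL\,e^{-\tau\sqrt{aL}/2}.\qquad∎$$

## G Proof of Theorem 5

**Upper bound.** Take $\delta=1/4$. If $a\ge a_{\tau_0}$, then $\kappa(a_{\tau_0})=0$ and Theorem 2 applies.

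Otherwise $a\le C\log n$. Apply Theorem 4 with $L=\frac\gamma4\log n$ and with $\min(a,L)\ge c_\gamma a$ in place of $a$. We have
$$e^{2L}h(\rho)\le C\varepsilon\,n^{-\gamma/2}\sqrt{\log n}.$$
For large $n$ this is at most $c_0$. Since $a\le C\log n$, it is also at most $C_\gamma\varepsilon e^{-c_\gamma\sqrt{a\log n}}/\log n$ when $c_\gamma$ is small.

**Lower bound.** Now let $L=\log n\ge3$. If $a>L/2$, the claim follows from $\mathcal R\ge c\sqrt{p/n}$. So assume $a\le L/2$, and put $a'=a+1/L$.

For a real function $\psi$ with $\|\psi\|_\infty\le1$, define
$$\omega(x)=\int\psi(x+y)f_*(y)\,dy,\qquad S=\sup_{x\ge a'}|\omega(x)|+\frac1n.$$
The function $\omega$ is bounded by 1 and has spectrum in $[-K,K]$. It therefore extends to an entire function with $|\omega(z)|\le e^{K|\operatorname{Im}z|}$.

The function $y\mapsto\omega(a'+y^2)/S$ is bounded by 1 on the real line, and by $e^{(K+1)L}$ on the disc $|y|\le\sqrt L$. In the upper half-disc, the harmonic measure of the arc at $y$ is at most $\frac4\pi|y|/\sqrt L$. The maximum principle for the logarithm of the modulus gives
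$$|\omega(z)|\le S\exp\big(C\sqrt{L|z-a'|}\big)\qquad\text{for }|z-a'|\le L.$$
Cauchy's estimate on circles of radius $1/L$ then yields
$$|\omega'(x)|\le SLe^{C\sqrt{aL+3}}\qquad\text{for }|x|\le1/L.$$
Set $d=\frac\varepsilon{10L}e^{-C\sqrt{aL+3}}$. For $s=\pm d$ and every such $\psi$, we have shown that
$$\omega(s)-\omega(0)-\frac\varepsilon{10}\sup_{x\ge a'}|\omega(x)|\le\frac\varepsilon{10n}.$$

By the Hahn–Banach theorem, the supremum of the left side over $\psi$ is the $L^1$ distance from $f_**(\delta_s-\delta_0)$ to the convex set
$$\{f_**\sigma:\ \sigma\text{ a signed measure on }[a',\infty),\ \|\sigma\|\le\varepsilon/10\}.$$
So there is such a measure $\sigma_s$ with
$$\|f_**(\delta_s-\delta_0-\sigma_s)\|_{L^1}\le\frac\varepsilon{5n}.$$

Write $\sigma_s=\sigma_s^+-\sigma_s^-$. In Lemma 5, take $f_0=f_1=f_*$ and
$$\mu_{0,s}\propto\delta_0+\sigma_s^+,\qquad\mu_{1,s}\propto\delta_s+\sigma_s^-.$$
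All outliers are at least $a'-d\ge a$. Their expected number is at most $\varepsilon n/10$, so condition 1 holds by Markov's inequality. Both measures have mass at least one before normalization, so the total variation distance in condition 2 is at most $\varepsilon/(5n)$. Hence $\mathcal R(\mathcal T_+(a))\ge d/2$. ∎

## H Proof of Theorem 6

Fix an arbitrary $\delta$, so that $\rho\asymp\sqrt{p/n}$. Work on the event of Theorem 2 with the notation of Appendix D. Put $\xi_j^\circ=\xi_j-\mathbf E\xi_j$, $\bar t=3\tau/4$ and $\tilde\nu(dt)=t\,\nu(dt)/\bar t$. Moments below are conditional on the design and on $\theta$.

**Linearizing the gradient.** By the hypotheses on $\kappa$ and $\tau$, the right side of (D.3) is $o_{\mathbf P}(\tau\rho)$. Dominated convergence gives
$$\sup_{|t|\le\tau}\mathbf E|\eta_j(t)-it\xi_j^\circ|^2=o(\tau^2).$$
Since $\sum_j\|X_j\|^2\le2np$, we also have $\mathbf EZ(t,0)^2=O(\tau^2\rho^2)$.

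In (A.1), replacing $D(e')$ by $D(e)=\frac{n_0}n(1+g)$ costs at most $CZ(t,0)^2$. Replacing $\eta_j$ by $it\xi_j^\circ$ then costs $o(\tau\rho)$ in $L^2$, uniformly in $t$. Integrating against $\nu$ gives
$$-\nabla F(\beta^*)=\frac{\bar t}{n_0}\sum_j\xi_j^\circ V_j+o_{\mathbf P}(\tau\rho), \tag{H.1}$$
where
$$V_j=\operatorname{Re}\int\frac{(X_j-G_0(t))\,e^{it\theta_j}}{1+g(t)}\,\tilde\nu(dt).$$

**Identifying the vectors $V_j$.** By (D.1),
$$V_j-\mathbf 1_{j\notin O}\tilde X_j=\operatorname{Re}\Big(b_j\tilde X_j-\frac1{n_0}\sum_lb_{jl}\tilde X_l\Big),$$
where
$$b_j=\int\frac{e^{it\theta_j}}{1+g}\,d\tilde\nu-\mathbf 1_{j\notin O},\qquad b_{jl}=\mathbf 1_{l\in O}\int\frac{e^{it(\theta_j+\theta_l)}}{(1+g)^2}\,d\tilde\nu.$$
These numbers have modulus at most 4.

Write $t$ as the sum of its $J$ uniform components. This shows that $|\int e^{itx}d\tilde\nu|\le e^{1-J}$ for $|x|\ge a_\tau$. Expanding in powers of $g$, as in Appendix D, gives
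$$\frac1n\sum_j|b_j|+\frac1{n^2}\sum_{j,l}|b_{jl}|\le C\sum_{k\ge1}k\Big(\frac{T_k(a_\tau)}{n_0^k}+e^{-J}2^{-k}\Big).$$
The right side is $o_{\mathbf P}(1)$, because $T_k(a_\tau)/n_0^k\le\min(\kappa(a_\tau),2^{-k})$.

The matrix $(b_{jl}/n_0)$ therefore has Frobenius norm $o_{\mathbf P}(1)$. By Lemma 1, the matrix with rows $b_j\tilde X_j^\top$ has operator norm $o_{\mathbf P}(\sqrt n)$. Let $V$ have rows $V_j^\top$, and let $W$ have rows $\mathbf 1_{j\notin O}\tilde X_j^\top$. We conclude that
$$\|V-W\|=o_{\mathbf P}(\sqrt n). \tag{H.2}$$

Both matrices are independent of the noise. Replacing $V$ by $W$ in the average $n_0^{-1}\sum_j\xi_j^\circ V_j$ thus produces an error with second moment at most $\sigma^2p\|V-W\|^2/n_0^2=o_{\mathbf P}(\rho^2)$. So (H.1) becomes
$$-\nabla F(\beta^*)=\bar t\,\hat\Sigma_0(\hat\beta_{\rm or}-\beta^*)+o_{\mathbf P}(\tau\rho). \tag{H.3}$$

**The Hessian.** Theorem 2 gives $\tau\|\hat\beta-\beta^*\|=o_{\mathbf P}(1)$. Uniformly over $|t|\le\tau$ and over $\beta$ on the segment from $\beta^*$ to $\hat\beta$,
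$$\frac1n\sum_j|e^{itr_j(\beta)}-e^{it\theta_j}|\le\frac\tau n\sum_j|\xi_j|+2\tau\|\hat\beta-\beta^*\|=o_{\mathbf P}(1).$$
By (C.1), (C.2) and (H.2), uniformly on this segment,
$$\bar t^{\,-1}\nabla^2F(\beta)=\frac1{n_0}\sum_jV_jX_j^\top+o_{\mathbf P}(1)=\hat\Sigma_0+o_{\mathbf P}(1).$$

**Conclusion.** Lemma 1 gives $\hat\Sigma_0\succeq\mathrm I_p/2$, and $\|\hat\beta_{\rm or}-\beta^*\|=O_{\mathbf P}(\rho)$. Integrate the Hessian along the segment, and use $\nabla F(\hat\beta)=0$ together with (H.3). This yields $\|\hat\beta-\hat\beta_{\rm or}\|=o_{\mathbf P}(\rho)$ on an event of probability at least $1-\delta$. As $\delta$ is arbitrary, the first claim follows.

For fixed $p$ we have $\max_j\|X_j\|^2/n\to0$ in probability. The Lindeberg theorem, applied to $\hat\beta_{\rm or}$ conditionally on the design and on $\theta$, gives the normal limit. ∎
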